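# Loss of Hölder Regularity in Regime-Switching Control up to Ruin: Sharp Gevrey Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu (2010) proved that the value function of a one-dimensional regime-switching diffusion, controlled up to ruin, is continuous if one constant control leaves the half-line immediately and the terminal cost is a subsolution. We show that no prescribed modulus of continuity can be added to this conclusion, and we determine how smooth a counterexample can be. For bounded Lipschitz data satisfying these hypotheses, with coefficients of Gevrey order $\kappa$, the value function can fail to be Hölder continuous on every subinterval of an interval if and only if $\kappa>1$. Without control, this can happen if and only if $\kappa>2$. The main step treats uncontrolled problems with bounded Lipschitz data and a drift of Gevrey order two. At each initial time, their value function is locally $1/4$-Hölder in the surplus outside a compact set of Hausdorff dimension zero. This step needs neither ellipticity nor a condition at the boundary.

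## 1 Introduction

In many insurance models a cost is accumulated until the surplus is ruined. When the noise degenerates, a path may touch zero without crossing it, and the value function may then be discontinuous (Kushner and Dupuis, 2001). Fleming and Soner (2006, Section V.2) exclude this by a condition on the coefficients at the boundary, which Bayraktar et al. (2011) weakened. Zhu (2010) allows the coefficients to switch with a Markov chain. His boundary condition asks only that, under some constant control, a surplus started at zero becomes negative at once. He obtains continuity as a uniform limit of penalized value functions.

Quantitative estimates are known under stronger hypotheses, such as a global barrier (Lions and Menaldi, 1982) or nondegenerate noise (Buckdahn and Nie, 2016). One might expect that Zhu's hypotheses, with smooth coefficients, give such an estimate at least away from a small set of initial values. We show that switching can destroy it everywhere on an interval. For bounded Lipschitz data we prove the following.

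1. Given any modulus, there are two-regime examples satisfying Zhu's hypotheses whose value function has that modulus on no subinterval of a given compact interval. The drift may have any Gevrey order $\kappa>2$ without control, and any order $\kappa>1$ with control (Theorem 3.1). In such examples the penalization converges arbitrarily slowly (Corollary 3.2).
2. Under the same hypotheses, analytic coefficients give Hölder continuity in the surplus (Proposition 4.3).
3. Without control, a drift of Gevrey order $2$ gives local Hölder continuity in the surplus outside a compact set of dimension zero (Theorem 4.6).

Both ranges of $\kappa$ in the first statement are therefore optimal, including their endpoints.

The number two has a simple heuristic explanation. Suppose that two drifts differ by bumps of area $2^{-k}$ on disjoint time intervals. The chain can select any finite set of bumps, so one singularity is copied to a dense set. In Gevrey order $\kappa$, the $k$th bump needs an interval of length about $k^{1-\kappa}$, and these lengths are summable exactly when $\kappa>2$. Most of our work goes into excluding every other mechanism at order two, for any finite number of regimes, state-dependent drifts and degenerate noise.

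The closest earlier work concerns hyperbolic systems. Their singularities travel along broken characteristics (Kumano-go and Taniguchi, 1979), which may branch infinitely often (Ichinose and Kumano-go, 1981). Morimoto and Taniguchi (1986) describe this propagation in Gevrey classes. Kamotski and Ruzhansky (2007) use sublevel set estimates to show that repeated branching at contacts of bounded order is smoothing. Our Lemma A.1 is a probabilistic form of their idea, but the threshold comes from contacts of unbounded or infinite order. We also borrow polynomial approximation from the quantitative Sard theorem of Yomdin (1983), and reflection coupling from Lindvall and Rogers (1986).

Hairer et al. (2015) obtain nowhere Hölder solutions of Kolmogorov equations by a different mechanism, in higher dimension and with coefficients that are not globally Lipschitz. Bakhtin et al. (2015) study invariant densities of randomly switched autonomous flows on the line. We know of no earlier determination of the thresholds above.

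Section 2 states the problem, Section 3 constructs the examples, and Section 4 proves the matching regularity results. Section 5 contains concluding remarks. Appendix A proves the estimate on which Theorem 4.6 rests.

The letters $C,c$ denote positive constants that may change from line to line. A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. Subintervals always have positive length.

## 2 Problem Formulation

Let $\alpha$ be a right-continuous Markov chain on $\mathcal M=\{1,\dots,m\}$ with generator $(q_{ij})$, and let $w$ be an independent Brownian motion. Controls are progressively measurable for the augmented filtration of $(w,\alpha)$ and take values in a compact set $U\subset\mathbb R$. The problem is *uncontrolled* if $U$ is a single point. The surplus solves
$$dX(t)=b(t,X(t),\alpha(t),u(t))\,dt+\sigma(t,X(t),\alpha(t),u(t))\,dw(t),\qquad X(s)=x,\ \alpha(s)=i.$$
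With $\tau=\tau^X=\inf\{t\ge s:X(t)\le0\}\wedge T$, put
$$J(s,x,i,u)=\mathbf E\Big[\int_s^\tau l(t,X(t),\alpha(t),u(t))\,dt+g(\tau,X(\tau),\alpha(\tau))\Big],\qquad V(s,x,i)=\inf_uJ(s,x,i,u).$$
Write $\mathcal L^u_t$ for the generator of $(X,\alpha)$ under the constant control $u$.

**Assumption H1.** In each regime, $b,\sigma,l,g$ are bounded and Lipschitz in their remaining variables.

**Assumption H2.** There is $u_0\in U$ such that, for all $s<T$ and $i$, the surplus started from $(s,0,i)$ under $u_0$ almost surely takes negative values at times arbitrarily close to $s$. Moreover, $g(\cdot,\cdot,i)\in C^{1,2}$ and $\partial_tg+\mathcal L_t^ug+l\ge0$ for $x>0$ and all $t,i,u$.

The first part of H2 is Zhu's Assumption A2 with $\psi(x,i)=-x$, and H1 implies his Assumption A1. Thus H1 and H2 imply all hypotheses of Zhu (2010, Theorem 3.4), which states that $V$ is continuous.

We fix $L\ge1$ bounding the data, their Lipschitz constants and the total jump rates. If $X,Y$ start from $x<y$ under the same control, then the standard comparison and stability estimates give
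$$X\le Y,\qquad \mathbf E\sup_t|Y(t)-X(t)|\le C(y-x).\tag{2.1}$$

A coefficient $f$ has *Gevrey order* $\kappa\ge1$, written $f\in G^\kappa$, if for some $A$
$$|\partial_t^p\partial_x^qf|\le A^{p+q+1}\big((p+q)!\big)^\kappa\qquad(p,q\ge0),$$
uniformly in all variables. These classes increase with $\kappa$, and functions in $G^1$ are analytic.

## 3 Loss of Regularity

**Theorem 3.1.** *Let $\omega$ be a modulus and let $I=[x_0,x_1]$ with $0<x_0<x_1$. Take $T=4$, $m=2$, $q_{12},q_{21}>0$, $\sigma=0$, $l=1$ and $g=0$. Suppose that either*

*(i) $\kappa>2$ and $U=\{1\}$, or*

*(ii) $\kappa>1$ and $U=[0,1]$.*

*Then there is a drift $b\in G^\kappa$, independent of $x$ and affine in $u$, such that H1 and H2 hold and, for all $s\in[0,1)$ and $i\in\mathcal M$,*
$$\limsup_{y\downarrow0}\frac{V(s,x,i)-V(s,x-y,i)}{\omega(y)}=\infty\quad\text{for a dense set of }x\in I.$$

*Proof.* Step 1. For $p\ge2$ and $\operatorname{Re}\lambda>0$, let $\theta_\lambda(t)=\exp(-\lambda t^{-p})$ for $t>0$ and $\theta_\lambda(t)=0$ otherwise. Cauchy's estimate on a disc of radius $ct$ gives
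$$|\theta_\lambda^{(n)}(t)|\le n!\,(ct)^{-n}e^{-ct^{-p}}\le A^{n+1}(n!)^{1+1/p}.$$
Choose $p$ with $2+1/p<\kappa$ in case (i) and $1+1/p<\kappa$ in case (ii). Set
$$a(t)=\sum_{k\ge1}c_k\,\theta_1(|t-3|-2^{-k}),$$
where the $c_k>0$ are so small that $3\sum_kc_k\le x_0$ and $\omega(\sum_{k>n}c_k)\le4^{-n}$ for all $n\ge1$.

The functions $\theta_1(|t-3|-2^{-k})$ have uniform Gevrey bounds, so $a\in G^\kappa$. Also $a(t)>0$ for $t\ne3$, and
$$y_n:=\int_{3-2^{-n}}^3a(t)\,dt\quad\text{satisfies}\quad y_n\downarrow0,\quad\omega(y_n)\le4^{-n}.\tag{3.1}$$

Step 2. We construct $f\in G^\kappa$, supported in $[1,5/2]$, such that $\{f>0\}$ is a union of intervals $J_1,J_2,\dots$ and $\int_{J_k}f=2^{-k}$. The intervals have disjoint closures and are ordered from right to left. In case (i) we also require $f\ge0$.

In case (i), choose $\beta>1$ with $1+\beta+1/p\le\kappa$. Let $\ell_k=ck^{-\beta}$ with $2\sum_k\ell_k=1$, and let $t_k=1+2\sum_{j>k}\ell_j$. Let $\chi$ be the multiple of $\theta_1(t)\theta_1(1-t)$ with integral one, and put
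$$f(t)=\sum_{k\ge1}2^{-k}\ell_k^{-1}\chi\big((t-t_k)/\ell_k\big).$$
On $J_k=(t_k,t_k+\ell_k)$ we have $|f^{(n)}|\le A^{n+1}(n!)^{1+1/p}2^{-k}k^{\beta(n+1)}$. This bound is summable in $k$, so $f$ is smooth. Since $\sup_k2^{-k}k^{\beta(n+1)}\le C^{n+1}(n!)^\beta$, we get $f\in G^\kappa$.

In case (ii), let $z(t)=(t-1)^{-p}$ for $t>1$ and consider
$$|z'(t)|\,2^{-z(t)}\sin(2\pi z(t))=\operatorname{Im}\big(\lambda^{-1}\theta_\lambda'(t-1)\big),\qquad\lambda=\log2-2\pi\sqrt{-1}.$$
Extended by zero to $t\le1$, this function is in $G^\kappa$. Multiply it by a nonnegative $G^\kappa$ cutoff that equals one for $t\le2$ and vanishes for $t\ge1+2^{1/p}$. The product is positive exactly on the intervals $J_k=\{k<z<k+\frac12\}$, $k\ge1$. Its integral over $J_k$ is a fixed multiple of $2^{-k}$. Normalizing gives $f$.

Step 3. Define
$$b(t,1,u)=-a(t),\qquad b(t,2,u)=-a(t)-x_1uf(t).$$
Take $u_0=1$ in case (i) and $u_0=0$ in case (ii). Under $u_0$ both drifts are negative for $t\ne3$, so H2 holds. H1 is clear.

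In case (ii), the control $1_{\{f>0\}}$ minimizes the surplus along every path. Hence in both cases $V(s,x,i)=\mathbf E\tau-s$, where
$$X(t)=x-\int_s^t\big(a+x_1f^+1_{\{\alpha=2\}}\big)\,dt'.$$

For a finite set $F\subset\{1,2,\dots\}$, let $E_F$ be the event that $\alpha=2$ on $J_k$ for $k\in F$ and $\alpha=1$ on all other $J_k$. It is enough to prescribe the regime on finitely many separated intervals after time $s$, so $\mathbf P(E_F)>0$. Put
$$x_F=\int_s^3a(t)\,dt+x_1\sum_{k\in F}2^{-k}.$$
The closure of the set of these points contains $I$.

On $E_F$, the ruin time is $3$ from $x_F$ and is $3-2^{-n}$ from $x_F-y_n$. On every path the ruin time is nondecreasing in $x$. Therefore
$$V(s,x_F,i)-V(s,x_F-y_n,i)\ge\mathbf P(E_F)\,2^{-n},$$
and (3.1) finishes the proof. ∎

For these costs, the penalized value functions used by Zhu are
$$V^\varepsilon(s,x,i)=\inf_u\mathbf E\int_s^T\exp\Big(-\frac1\varepsilon\int_s^t\psi^+(X,\alpha)\,dt'\Big)dt,$$
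where $\psi^+\ge0$ is Lipschitz in $x$ and vanishes for $x\ge0$.

**Corollary 3.2.** *For any modulus $R$, the examples of Theorem 3.1 can be chosen so that*
$$\limsup_{\varepsilon\downarrow0}\ \sup_{x\in I'}\frac{|V^\varepsilon(s,x,i)-V(s,x,i)|}{R(\varepsilon)}=\infty$$
*for every such $\psi^+$, every $s\in[0,1)$ and $i$, and every subinterval $I'\subset I$.*

*Proof.* Take $\omega(y)=\sqrt y+R(\sqrt y)$. The function $V^\varepsilon$ is $C/\varepsilon$-Lipschitz in $x$. If the limit superior were finite, the choice $\varepsilon=\sqrt y$ would bound increments of $V$ of small length $y$ in $I'$ by $C\omega(y)$. This contradicts Theorem 3.1. ∎

**Remark 3.3.** Under $u_0$, the drift in these examples points strictly outward except at the single instant $t=3$. If the chain is frozen in either regime, the inverse function theorem shows that $V(s,\cdot,i)$ is locally Lipschitz except at one point. The density of the singularities is thus caused by switching.

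## 4 Hölder Continuity

Assumption H1 is in force throughout this section. Let $u_0$ be the control in H2, or the only control in an uncontrolled problem. Write $b_i(t,x)$ and $\sigma_i(t,x)$ for the coefficients under $u_0$.

Let $v_i(t,x)=\mathbf E\tau$ for the surplus started from $(t,x,i)$ under $u_0$. Then $t\le v_i\le T$, the function $v_i$ is nondecreasing in $x$, and $v_i(t,x)=t$ for $x\le0$.

**Lemma 4.1.** *Let $X,Y$ start from $(s,x,i)$ and $(s,y,i)$, where $0<x<y$, under controls $u,u'$ that agree up to $\tau^X$. Then $\tau^X\le\tau^Y$ and*
$$|J(s,y,i,u')-J(s,x,i,u)|\le C\big(y-x+\mathbf E[\tau^Y-\tau^X]\big).$$

*Proof.* The order of the exit times and the estimate for the running costs follow from (2.1). The terminal costs differ by at most a constant times
$$\tau^Y-\tau^X+|Y(\tau^Y)-X(\tau^X)|+1_{\{\alpha(\tau^Y)\ne\alpha(\tau^X)\}}.$$
Either $X(\tau^X)=0$ or both times equal $T$, so $Y(\tau^Y)-X(\tau^X)\ge0$. Its mean is at most $C(y-x)+L\,\mathbf E[\tau^Y-\tau^X]$. The indicator has mean at most $L\,\mathbf E[\tau^Y-\tau^X]$. ∎

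**Lemma 4.2.** *Let $t\le T$, $x\ge0$ and $\varepsilon>0$.*

*(i) If $\sigma_i(t,x)\ne0$, then $v_i(t,x+\varepsilon)-v_i(t,x)\le C\varepsilon/\sigma_i(t,x)^2$.*

*(ii) If $b_i(t,0)<0$, then $v_i(t,\varepsilon)-t\le C\varepsilon/b_i(t,0)^2$.*

*Proof.* (i) Put $\zeta=|\sigma_i(t,x)|$ and $z_0=c\zeta^2$, with $c$ small depending on $L$. We may assume $\varepsilon<z_0$. Run $X$ from $x$ with noise $w$ and freeze it when it reaches zero. Run $Y$ from $x+\varepsilon$ with noise $-w$ and the same chain. Let $Z=Y-X$.

Stop at the first time $\vartheta$ when $Z=0$, time $T$ is reached, or a *failure* occurs. A failure means that $Z=z_0$, or $|X-x|=c\zeta$, or time $c\zeta$ has elapsed, or the chain jumps.

Before $\vartheta$, the drift of $Z$ is at most $2L$ and its diffusion coefficient is at least $\zeta/2$ in absolute value. So $Z(2z_0-Z)$ has drift at most $4Lz_0-\zeta^2/4\le-\zeta^2/8$. This gives
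$$z_0^2\,\mathbf P\{Z(\vartheta)=z_0\}+\tfrac18\zeta^2\,\mathbf E[\vartheta-t]\le2z_0\varepsilon.$$
In particular $\mathbf E[\vartheta-t]\le C\varepsilon$, and hence $\mathbf E|X(\vartheta)-x|^2\le C\varepsilon$. Each kind of failure therefore has probability at most $C\varepsilon/\zeta^2$.

Without failure, $v_{\alpha(\vartheta)}(\vartheta,\cdot)$ has the same value at $X(\vartheta)$ and $Y(\vartheta)$. The strong Markov property bounds the increment in (i) by $T\,\mathbf P\{\text{failure}\}+\mathbf E[\vartheta-t]$. The last term accounts for an earlier ruin of $X$.

(ii) Put $\eta=-b_i(t,0)$ and assume $\varepsilon<c\eta$. Run $Y$ from $\varepsilon$ and stop at ruin, at $T$, or at a failure. Now a failure means that $Y=c\eta$, or time $c\eta$ has elapsed, or the chain jumps. The drift is at most $-\eta/2$ before this time $\vartheta$, so
$$c\eta\,\mathbf P\{Y(\vartheta)=c\eta\}+\tfrac12\eta\,\mathbf E[\vartheta-t]\le\varepsilon.$$
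Failure has probability at most $C\varepsilon/\eta^2$, and (ii) follows. ∎

We first show that Theorem 3.1(ii) does not extend to $\kappa=1$.

**Proposition 4.3.** *Assume H1 and H2, and suppose that $b_i(\cdot,0)$ and $\sigma_i(\cdot,0)$ are real analytic on $[0,T]$ for each $i$. Then for some $\gamma>0$,*
$$|V(s,x,i)-V(s,y,i)|\le C|x-y|^\gamma\qquad\text{for all }s,\ i\text{ and }x,y>0.$$

*Proof.* Fix $i$ and write $\beta=b_i(\cdot,0)$ and $\varsigma=\sigma_i(\cdot,0)$. By H2 these functions do not both vanish identically.

Step 1. We claim that $\beta\le C_0|\varsigma|$ on a right neighborhood of each $t_0<T$, for some $C_0$. Otherwise analyticity gives $n\ge0$ such that $\beta\ge c(t-t_0)^n$ and $|\varsigma|\le C(t-t_0)^{n+1}$ just to the right of $t_0$.

Start $X$ from $(t_0,0,i)$. Before the first jump, $dX=(\beta+BX)dt+(\varsigma+SX)dw$ with bounded adapted $B,S$. Thus
$$X(t)=\Phi(t)\Big[\int_{t_0}^t\Phi^{-1}(\beta-S\varsigma)\,dt'+\int_{t_0}^t\Phi^{-1}\varsigma\,dw\Big],$$
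where $\Phi$ is positive and continuous and $\Phi(t_0)=1$.

Near $t_0$ the first integral is at least $c(t-t_0)^{n+1}$. The second has quadratic variation $O((t-t_0)^{2n+3})$, so it is $o((t-t_0)^{n+1})$ almost surely by the law of the iterated logarithm. Hence $X>0$ just after $t_0$, contrary to H2.

Step 2. We show that for some $\gamma\in(0,1)$, uniformly in $t$,
$$v_i(t,\varepsilon)-t\le C\varepsilon^\gamma.\tag{4.1}$$
It suffices to treat small $\varepsilon$. By analyticity there is $k\ge1$ such that $\int_t^{t+h}(|\beta|+\varsigma^2)\ge ch^k$ whenever $[t,t+h]\subset[0,T]$. Put $h=\varepsilon^{1/(2k+2)}$. If $t+h>T$, then (4.1) is trivial.

Suppose that $\beta\le C_0|\varsigma|$ on $[t,t+h]$. On this interval, for $0<x\le1$, we have $b_i\le2C_0|\sigma_i|-|\beta|+Cx$. Young's inequality gives
$$\frac{b_i}{2\sqrt x}-\frac{\sigma_i^2}{8x^{3/2}}\le C\sqrt x-\frac{|\beta|}{2\sqrt x}-\frac{\sigma_i^2}{16x^{3/2}}\le C\sqrt x-\frac{|\beta|+\varsigma^2}{32}.$$
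Start $X$ from $(t,\varepsilon,i)$. Let $\vartheta$ be the first of the exit time from $(0,1)$, the first jump time, and $t+h$. Itô's formula for $e^{-Ct'}\sqrt{X(t')}$, localized away from zero, yields
$$\mathbf P\{X(\vartheta)=1\}+h^k\,\mathbf P\{\vartheta=t+h\}\le C\sqrt\varepsilon.$$
Hence $v_i(t,\varepsilon)-t\le Ch+C\sqrt\varepsilon\,h^{-k}\le Ch$.

If $\varsigma\equiv0$, then $\beta\le0$ by Step 1, and this covers all $t$. Otherwise $\varsigma$ has finitely many zeros, and we have proved (4.1) at each zero and on a fixed right neighborhood of it. Let $k'\ge1$ bound the orders of the zeros, and put $d=\varepsilon^{1/(4k')}$. At distance at least $d$ from all zeros, Lemma 4.2(i) gives the bound $C\sqrt\varepsilon$.

Finally let $t\in[t_0-d,t_0)$, where $t_0$ is a zero. Then $\mathbf EX(t_0\wedge\tau)\le\varepsilon+Ld$. The estimate at $t_0$ and Jensen's inequality give $v_i(t,\varepsilon)-t\le Cd+C(\varepsilon+Ld)^\gamma$. Decreasing $\gamma$ proves (4.1).

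Step 3. Since $V$ is bounded, we may assume $0<y-x\le1$. Given a control for $X$ from $x$, let $Y$ start from $y$, use that control until $\tau^X$, and use $u_0$ afterwards. Lemma 4.1, (4.1), (2.1) and Jensen's inequality give $V(s,y,i)\le V(s,x,i)+C(y-x)^\gamma$.

Conversely, run both processes with the same control $u$. By Itô's formula and the inequality in H2,
$$J(s,y,i,u)\ge\mathbf E\Big[\int_s^{\tau^X}l(t,Y,\alpha,u)\,dt+g(\tau^X,Y(\tau^X),\alpha(\tau^X))\Big]\ge J(s,x,i,u)-C(y-x).$$
Taking infima completes the proof. ∎

We turn to Gevrey order two. The proof will trace any failure of the Hölder estimate to paths of the following kind.

**Definition 4.4.** A *path* on $[s,\vartheta]\subset[0,T]$ consists of a right-continuous $\mathcal M$-valued function $\alpha$ with finitely many switches and a solution of $\xi'=b_{\alpha(t)}(t,\xi)$. It is *$\delta$-grazing* if
$$|\xi(\vartheta)|\le\delta,\qquad|b_{\alpha(\vartheta)}(\vartheta,0)|\le\delta,$$
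and $|b_j-b_k|(t,\xi(t))\le\delta$ whenever $\alpha$ switches from $k$ to $j$ at a time $t\in(s,\vartheta]$.

The next lemma is proved in Appendix A.

**Lemma 4.5.** *Let $b_1,\dots,b_m\in G^2$ and fix $s<T$. Let $\xi$ be driven by the Markov chain, with $\xi(s)=x$ and any initial regime. There is a compact set $\Sigma\subset\mathbb R$ of Hausdorff dimension zero such that, locally uniformly in $x\notin\Sigma$,*
$$\mathbf P\{(\xi,\alpha)\text{ is }\delta\text{-grazing on }[s,\vartheta]\text{ for some }\vartheta\}=O(\delta^{16})\qquad\text{as }\delta\downarrow0.$$

**Theorem 4.6.** *Consider an uncontrolled problem satisfying H1, with $b\in G^2$. For each $s<T$ there is a compact set $\Sigma$ of Hausdorff dimension zero such that every $V(s,\cdot,i)$ is locally $1/4$-Hölder on $(0,\infty)\setminus\Sigma$.*

*Proof.* Take $\Sigma$ from Lemma 4.5, and let $x$ range over a compact subset of $(0,\infty)\setminus\Sigma$. For small $\eta>0$ put
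$$\varepsilon=\eta^{32},\qquad\zeta=\eta^{12},\qquad h=\eta^{20},\qquad r=\eta h/10.$$
By Lemma 4.1 it suffices to prove
$$v_i(s,x+\varepsilon)-v_i(s,x)\le C\eta^8.\tag{4.2}$$

Step 1. We first compare values at nearby times where the noise is small. Fix $C_1$, and suppose that $|\sigma_j(t,z)|\le C_1\zeta$ and $t+h\le T$. We claim that
$$v_j(t,z)\le v_j\big(t+h,\ z+hb_j(t,z)+r\big)+Ch,\tag{4.3}$$
$$v_j(t,z)\ge v_j\big(t+h,\ z+hb_j(t,z)-r\big)-Ch\qquad\text{if }z>r.\tag{4.4}$$

Start the surplus from $(t,z,j)$ and compare it on $[t,t+h]$ with the line $z+(t'-t)b_j(t,z)$. Until the chain jumps or the deviation reaches $r$, the deviation has drift $O(h)$ and diffusion coefficient $O(\zeta)$. We have $h^2=o(r)$ and $r^2/(\zeta^2h)=1/(100\eta^2)$. By the exponential martingale inequality, with probability at least $1-Ch$ there is no jump and the deviation stays below $r$.

The Markov property and monotonicity now give (4.3). They also give (4.4) when $z+hb_j(t,z)>r$, because the surplus then stays positive on this event. In the remaining case the value on the right of (4.4) is $t+h$, and the inequality is trivial.

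Step 2. Run $X,Y$ from $x,x+\varepsilon$ with the same noise and chain. Let $\vartheta=\tau^X\wedge\vartheta_1\wedge\vartheta_2\wedge\vartheta_3$, where
$$\begin{aligned}
\vartheta_1&=\inf\{t\ge s:|\sigma_{\alpha(t)}(t,X(t))|\ge\zeta\},\\
\vartheta_2&=\inf\{t>s:|b_{\alpha(t)}-b_{\alpha(t-)}|(t,X(t))>\eta\},\\
\vartheta_3&=\inf\{t\ge s:X(t)\le r\text{ and }b_{\alpha(t)}(t,0)\ge-\eta\}.
\end{aligned}$$
The left side of (4.2) equals $\mathbf E\Delta$, with
$$\Delta=v_{\alpha(\vartheta)}(\vartheta,Y(\vartheta))-v_{\alpha(\vartheta)}(\vartheta,X(\vartheta))\in[0,T].$$

On $\{\vartheta=\vartheta_1\}$ we apply Lemma 4.2(i). On $\{\vartheta=\tau^X<\vartheta_3\}$, either $\vartheta=T$ and $\Delta=0$, or Lemma 4.2(ii) applies with drift below $-\eta$. By (2.1), these two events contribute at most $C\varepsilon/\zeta^2=C\eta^8$. It remains to treat $\{\vartheta=\vartheta_2<\vartheta_1\}$ and $\{\vartheta=\vartheta_3<\vartheta_2\}$.

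Let $M$ be the martingale part of $X$, stopped at $\vartheta$. Let $\Omega_0$ be the event that $\sup|Y-X|\le r$ and that $M$ oscillates by at most $r$ on every interval of length $h$. By (2.1) and the exponential inequality,
$$\mathbf P(\Omega_0^c)\le C\varepsilon/r+Ch^{-1}e^{-c/\eta^2}\le C\eta^{8}.$$

Step 3. By the compensation formula for the jumps of $\alpha$, the event $\{\vartheta=\vartheta_2<\vartheta_1\}$ contributes at most
$$L\sum_j\mathbf E\int_s^\vartheta1_{B_j}(t)\big[v_j(t,Y(t))-v_j(t,X(t))\big]dt.\tag{4.5}$$
Here $B_j$ is the set of times at which $|b_j-b_{\alpha(t)}|(t,X(t))>\eta$ and $|\sigma_j(t,X(t))|<\zeta$.

We estimate the integral pathwise on $\Omega_0$. Let $N$ be the number of jumps in $[s,T]$. Split $[s,\vartheta)$ into at most $N+1+T/\zeta$ intervals of length at most $\zeta$, on each of which $\alpha$ is constant. Let $J$ be one that meets $B_j$, and say $\alpha=k$ on $J$.

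On $J$ the process $X$ varies by $O(\zeta)$. Hence $|\sigma_j|\le C_1\zeta$ at both $(t,X(t))$ and $(t,X(t)+r)$. Also $(b_k-b_j)(t,X(t))$ has constant sign and absolute value at least $\eta/2=5r/h$. Whenever $t,t+h\in J$,
$$|X(t+h)-X(t)-hb_k(t,X(t))|\le2r.\tag{4.6}$$
For such $t$ we must have $X(t)>r$. Otherwise $t<\vartheta_3$ would give $b_k(t,0)<-\eta$, and (4.6) would force $X(t+h)<0$.

Put $F(t)=v_j(t,X(t))$ and $G(t)=v_j(t,X(t)+r)$. For $t,t+h\in J$ there are two cases.

- If $b_k>b_j$, then (4.3) at $z=X(t)+r$ and (4.6) give $G(t)\le F(t+h)+Ch$.
- If $b_k<b_j$, then (4.4) at $z=X(t)$ and (4.6) give $G(t+h)\le F(t)+Ch$.

Integrate in $t$ and use $0\le F,G\le T$ on the end pieces of length $h$. In either case $\int_J(G-F)\le Ch$, and this is trivial if $|J|\le h$. Since $v_j(t,Y(t))\le G(t)$ on $\Omega_0$, the quantity (4.5) is at most
$$Ch(\mathbf EN+1+T/\zeta)+C\,\mathbf P(\Omega_0^c)\le C\eta^8.$$

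Step 4. Work on $\Omega_0\cap\{\vartheta=\vartheta_3<\vartheta_2\}$. Let $\xi$ be the noiseless path from $x$ driven by the same chain. Since $\sup|M|\le r(1+T/h)\le C\eta$, Gronwall's inequality gives $|X-\xi|\le C\eta$ on $[s,\vartheta]$. Thus $\xi\ge-C\eta$ there, $|\xi(\vartheta)|\le C\eta$, and each switch in $(s,\vartheta]$ changes the drift of $\xi$ by at most $C\eta$.

Put $P=b_{\alpha(\vartheta)}(\vartheta,0)\ge-\eta$. As $x$ is bounded away from zero, $\vartheta-s\ge\sqrt\eta$ for small $\eta$. Any two regimes joined by a switch in $(\vartheta-\sqrt\eta,\vartheta]$ have drifts at $(\vartheta,0)$ within $C\sqrt\eta$ of each other. Every regime visited in this window is linked to $\alpha(\vartheta)$ by at most $m-1$ such pairs. So $\xi'\ge P-C\sqrt\eta$ in the window, and
$$-C\eta\le\xi(\vartheta-\sqrt\eta)\le C\eta-\sqrt\eta\,(P-C\sqrt\eta).$$
It follows that $|P|\le C\sqrt\eta$, so the path is $C\sqrt\eta$-grazing. By Lemma 4.5 this has probability $O(\eta^8)$, which proves (4.2). ∎

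**Corollary 4.7.** *Let $\kappa\ge1$. Among problems satisfying H1 and H2 with $b,\sigma\in G^\kappa$, some $V(s,\cdot,i)$ is Hölder continuous on no subinterval of an interval if and only if $\kappa>1$. Among the uncontrolled problems in this class, the condition is $\kappa>2$.*

*Proof.* For existence, use Theorem 3.1 with $\omega(y)=1/\log(e+1/y)$. For nonexistence, use Proposition 4.3 and Theorem 4.6. ∎

## 5 Conclusions and Remarks

Zhu's continuity theorem admits no quantitative improvement under its own hypotheses, even for smooth drifts that do not depend on the surplus. Two regimes suffice to spread a single singularity densely over an interval. Control lowers the Gevrey threshold for this from two to one, because optimization replaces a smooth function $f$ by $f^+$.

Our examples have no Brownian noise, whereas the positive results allow noise that degenerates. Those results assume bounded Lipschitz data and concern regularity in the surplus at a fixed initial time. We do not claim that the exponent $1/4$ is optimal. In particular, we do not know whether Theorem 4.6 holds with local Lipschitz continuity.

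## Appendix A. Grazing Paths

Throughout, $b_1,\dots,b_m\in G^2$. We add an auxiliary regime $0$ with $b_0=0$. An *$i$-trajectory* is a solution of $\varphi'=b_i(t,\varphi)$ on $[0,T]$, so the boundary is a $0$-trajectory. Put $D_i=\partial_t+b_i\partial_x$. For some $A\ge1$,
$$|D_i^k(b_j-b_i)|\le A^{k+1}(k!)^2\qquad(k\ge0).\tag{A.1}$$

To see this, note that $D_i^kb_j$ is a polynomial with nonnegative coefficients in the derivatives of $b_i$ and $b_j$. In each monomial the orders of the derivatives sum to $k$, so the product of their factorials is at most $k!$. Let $A_0$ be the Gevrey constant. Then $|D_i^kb_j|$ is at most $k!$ times the same polynomial with each derivative of order $n$ replaced by $A_0^{n+1}n!$. That value is the $k$th derivative at zero of $B(t,\varphi(t))$, where
$$B(t,x)=\frac{A_0}{1-A_0(t+x)},\qquad\varphi'=B(t,\varphi),\quad\varphi(0)=0.$$
This function is analytic near zero, which gives (A.1).

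Let $\varphi$ be an $i$-trajectory and let $f(t)=(b_j-b_i)(t,\varphi(t))$. Put $c_0=1/(eA^2)$. By (A.1), on an interval of length at most $c_0/K$ the function $f$ differs from its Taylor polynomial of degree $K-1$ by at most $A^{K+1}K!\,(c_0/K)^K\le e^{-K}$. This has two consequences.

- **(P1)** If $\lambda\ge e^{-K}$, then $\{|f|\le\lambda\}$ is covered by at most $CK^2$ intervals on which $|f|\le3\lambda$. Indeed, on each of $O(K)$ cells, the set where the polynomial has absolute value at most $2\lambda$ has at most $K$ components.
- **(P2)** If $|f^{(k)}(t_0)|\le e^{-K}$ for $0\le k<K$, then $|f|\le3e^{-K}$ on $[t_0,t_0+c_0/K]\cap[0,T]$.

Fix an integer $K_*$. The *order* of a switch from $i$ to $j$ at $(t,z)$ is the least $k\in\{1,\dots,K_*\}$ with $|D_i^k(b_j-b_i)(t,z)|>e^{-K_*}$. It is $\infty$ if there is no such $k$. The *weight* of a path is the sum of the reciprocals of the orders of its switches.

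Grazing paths of large weight are improbable, while those of bounded weight start in a small set. We prove these facts in turn.

**Lemma A.1.** *Fix $K_*$ and $\Gamma>0$. Uniformly in the initial data, the probability that the random path is $\delta$-grazing with weight greater than $\Gamma$ on some $[s,\vartheta]$ is $O(\delta^{\Gamma/2})$ as $\delta\downarrow0$.*

*Proof.* Let $\delta<1$. Put $W(t,z,i,j)=\delta^{-1/(2k)}$ if $|b_j-b_i|(t,z)\le\delta$ and the switch has finite order $k$. Put $W=1$ otherwise.

We use the sublevel set estimate (Carbery et al., 1999, Section 2): if $|f^{(k)}|\ge\lambda>0$ on an interval, then $\{|f|\le\delta\}$ has measure at most $C_k(\delta/\lambda)^{1/k}$ in that interval.

By (A.1), we can partition $[0,T]$, independently of the trajectory, into intervals on which each $f^{(k)}$ with $k\le K_*$ oscillates by at most $e^{-K_*}/2$. So, uniformly over $i$-trajectories $\varphi$,
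$$\int_0^T\big(W(t,\varphi(t),i,j)-1\big)dt\le C\sum_{k=1}^{K_*}\delta^{1/(2k)}\longrightarrow0.$$

Let $t_1<t_2<\cdots$ be the jump times after $t_0=s$, and let $W_n$ be the value of $W$ at the $n$th jump. For small $\delta$,
$$\mathbf E\big[W_ne^{-4L(t_n-t_{n-1})}1_{\{t_n\le T\}}\,\big|\,\mathcal F_{t_{n-1}}\big]\le L\Big(\frac1{4L}+o(1)\Big)\le\frac12.$$
Hence $\mathbf E\prod_{t_n\le T}W_n\le e^{4LT}\sum_{n\ge0}2^{-n}$. On the event in the lemma, the product exceeds $\delta^{-\Gamma/2}$. Markov's inequality completes the proof. ∎

**Lemma A.2.** *Fix $s$, $\Gamma>0$ and $d\in(0,1)$. There are $K_*$ and finitely many compact intervals $I_\nu$, with $\sum_\nu|I_\nu|^d\le d$, whose union contains $\xi(s)$ for every $e^{-K_*}$-grazing path of weight at most $\Gamma$.*

*Proof.* Consider an $e^{-K_*}$-grazing path and an integer level $K\le K_*$. Put $\delta=e^{-K}$. Call a switch *flat* if its order is at least $K$.

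Call a switch $i\to j$ at time $t$ *redundant* if there is another switch $i\to j$ at a time $t_0\in[t-c_0/K,t)$ and all switches in $[t_0,t]$ are flat. Call it *essential* otherwise, and let $n_K$ be the number of essential switches. The constants below do not depend on $K$, $K_*$ or the path.

Step 1. For a redundant switch, with $t_0$ as above, we claim that
$$|b_j-b_i|(t',\xi(t'))\le C\delta\qquad(t_0\le t'\le t).\tag{A.2}$$
Let $\varphi$ be the $i$-trajectory through $(t_0,\xi(t_0))$. List $i$ first, followed by the other regimes in order of first appearance in $[t_0,t]$. We show by induction that each listed regime $k$ satisfies $|b_k-b_i|\le C\delta$ along $\varphi$, from its first appearance until $t$. For $i$ this is trivial.

Suppose that $k$ is first entered at time $t_1$, from an earlier regime $k'$. The induction hypothesis and Gronwall's inequality give $|\xi-\varphi|\le C\delta$ on $[t_0,t_1]$. They also show that the $k'$-trajectory through $(t_1,\xi(t_1))$ stays within $C\delta$ of $\varphi$ on $[t_1,t]$. Along that trajectory, (P2) gives $|b_k-b_{k'}|\le3\delta$. This proves the induction step.

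There are at most $m$ steps. A last use of Gronwall's inequality gives $|\xi-\varphi|\le C\delta$ on $[t_0,t]$, and (A.2) follows.

Step 2. We now remove the redundant switches. Let $n=n_K$, let $s_1<\dots<s_n$ be the essential switching times, and put $s_0=s$ and $s_{n+1}=\vartheta$. Define $i_k=\alpha(s_{k+1}-)$ for $k<n$, $i_n=\alpha(\vartheta)$ and $i_{n+1}=0$.

Suppose that a redundant switch $i\to j$ occurs at $t\in(s_k,s_{k+1}]$. Apply (A.2) repeatedly, passing to earlier switches $i\to j$, until a time at most $s_k$ is reached. This gives $|b_j-b_i|\le C\delta$ along $\xi$ on all of $[s_k,t]$, with the same constant.

For $t\in[s_k,s_{k+1})$, the regime $\alpha(t)$ is linked to $i_k$ by at most $m-1$ pairs, each of which occurs as a redundant switch in $(t,s_{k+1}]$. Together with the grazing conditions, this yields
$$|\xi'-b_{i_k}(t,\xi)|\le C\delta\quad\text{a.e. on }[s_k,s_{k+1}],\qquad0\le k\le n,\tag{A.3}$$
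$$|b_{i_k}-b_{i_{k-1}}|(s_k,\xi(s_k))\le C\delta,\qquad1\le k\le n+1.\tag{A.4}$$

Step 3. We construct families $\mathcal T_p$, independent of the path, each consisting of at most $(CK^2)^p$ pairs $(j,\varphi)$ with $\varphi$ a $j$-trajectory. They will have the following property, with $\lambda_p=C_2^p\delta$ and $C_2$ a large constant. For $0\le p\le n+1$ and $k=n+1-p$, some $(i_k,\varphi)\in\mathcal T_p$ satisfies
$$|\xi(s_k)-\varphi(s_k)|\le\lambda_p.$$

Let $\mathcal T_0$ consist of regime $0$ with the zero trajectory. Given $(j,\varphi)\in\mathcal T_p$ and $i\in\mathcal M$, use (P1) to cover the set where $|b_i-b_j|(t,\varphi(t))\le C\lambda_p$. For each interval $J$ of the cover, choose an $i$-trajectory $\varphi_J$ that meets $\varphi$ at a time in $J$, and put $(i,\varphi_J)$ in $\mathcal T_{p+1}$. Gronwall's inequality gives $|\varphi_J-\varphi|\le C\lambda_p$ on $J$.

If the property holds for $p\le n$, then (A.4) places $s_k$ in one of these intervals, with $j=i_k$ and $i=i_{k-1}$. Thus $|\xi(s_k)-\varphi_J(s_k)|\le C\lambda_p$. Now (A.3) and Gronwall's inequality, applied backwards in time, give the property for $p+1$.

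Taking $p=n+1$, we find that the starting points of all paths with $n_K=n$ are covered by
$$(CK^2)^{n+1}\ \text{ intervals of length }\ 2C_2^{n+1}e^{-K}.\tag{A.5}$$

Step 4. Let $K$ run through $2^\rho$ for $\rho_0\le\rho\le\rho_1$, and take $K_*=2^{\rho_1}$. We claim that every path of weight at most $\Gamma$ satisfies
$$\sum_Kn_K/K\le C_3(1+\Gamma),\tag{A.6}$$
with $C_3$ independent of $\rho_0$ and $\rho_1$.

Let $\nu_K$ count the switches that are not flat at level $K$. A switch of order $k$ contributes at most $2/k$ to $\sum_K\nu_K/K$. This sum is therefore at most $2\Gamma$.

For a fixed pair $(i,j)$, let $N_K$ be the union of the intervals $[t,t+c_0/K]$ over the times $t$ of flat switches $i\to j$. Let $\mu_K^{ij}$ be its number of components. The sets $N_K$ decrease with $K$ and lie in $[0,T+1]$. The last segment of length $c_0/(2K)$ in each component lies outside $N_{2K}$, apart from an endpoint. Hence
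$$\sum_K\mu_K^{ij}/K\le\frac2{c_0}\sum_K|N_K\setminus N_{2K}|\le\frac{2(T+1)}{c_0}.$$

A flat essential switch $i\to j$ either begins a component of $N_K$, or is the first flat switch $i\to j$ after some switch that is not flat. So $n_K\le(1+m^2)\nu_K+\sum_{i,j}\mu_K^{ij}$, and (A.6) follows.

Step 5. Given $\rho_0$, choose $\rho_1$ so that $\sum_{\rho=\rho_0}^{\rho_1}d/(4\rho)>C_3(1+\Gamma)$. By (A.6), each path has a level $K=2^\rho$ at which $n_K\le dK/(4\rho)$.

Take all the intervals in (A.5), for all these levels and all $n\le dK/(4\rho)$. At level $K$, the sum of the $d$th powers of their lengths is at most
$$K\,(CK^2)^{1+dK/(4\rho)}e^{-dK}=\exp\Big(-dK\big(1-\tfrac12\log2+o(1)\big)\Big)\le e^{-dK/2}$$
for large $\rho$. The total is at most $d$ once $\rho_0$ is large. ∎

*Proof of Lemma 4.5.* Apply Lemma A.2 with $\Gamma=32$ and $d=1/n$ for $n\ge2$. Let $S_n$ be the resulting union of intervals, and put $\Sigma=\bigcap_nS_n$. This set is compact. For any $d'>0$ and $n>1/d'$, the intervals of $S_n$ satisfy $\sum|I_\nu|^{d'}\le1/n$. Hence $\Sigma$ has Hausdorff dimension zero.

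A point outside $\Sigma$ has a neighborhood disjoint from some $S_n$. Use the corresponding $K_*$. For $\delta\le e^{-K_*}$, every $\delta$-grazing path starting in this neighborhood has weight greater than $32$. Lemma A.1 bounds the probability of such a path by $O(\delta^{16})$. ∎
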